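# Optimal error exponents for detection of switches in regression models with many predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intercept of a linear regression with $N$ observations and $k$ fixed predictors switches at random, with a fixed probability $\epsilon<1/2$, by a fixed amount $h$. The noise has an unknown symmetric density and satisfies Cramér's condition, and $|h|$ is at most a constant, depending on $\epsilon$, in units of the Cramér scale. We find, up to constant factors, the best exponent of the error probabilities in testing for such switches. For i.i.d. noise and every design with $k\le N/2$, it is the sum of the cubed entries of the residual projector. For the least favourable such design, it is $N-2k$ for i.i.d. noise and $(N-2k)^2/N$ for independent noise that need not be identically distributed. For $k\ge N/2$, some designs make the switches invisible. For independent noise and any $k<N$, we characterize the sequences of designs for which both errors can decay exponentially in $N$. Extensions to $\psi$-mixing errors are given.

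## 1. Introduction

Brodsky and Darkhovsky (2013) detect random switches through the asymmetry that they create in an otherwise symmetric noise. Their Theorems 1 and 2 state exponential bounds for both errors in a location mixture. Their Theorems 8 and 9 carry these bounds over to switching regressions, without tracking the dependence on the predictors. We determine how far exponential bounds extend when the number of predictors grows, for arbitrary tests. We treat switches of the intercept, which belong both to their switching regression model and to their model of regression with abnormal observations.

We begin with earlier work. Without predictors, Bordes, Mottelet and Vandekerkhove (2006) and Hunter, Wang and Hettmansperger (2007) studied identification of mixtures of an unknown symmetric law. Arias-Castro and Wang (2017) studied distribution-free detection of such mixtures.

In regression, the closest work concerns estimation of skewness from residuals: Anscombe (1961), Pukelsheim (1980), and McCullagh and Pregibon (1987). The sum $\tau$ of the cubed entries of the residual projector is the classical normalizing factor of these estimates. That theory concerns unbiasedness and variance, and so leads to polynomial error bounds. El Karoui and Purdom (2016) analyse how the law of the residuals departs from that of the errors when $k/N$ is not small.

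The symmetry of differences within matched pairs is also classical; Halkiewicz (2026) gives a recent application. Horowitz and Markatou (1996) recover a symmetric error law from such differences by taking the square root of a characteristic function, and our least favourable null law uses this idea. A leverage bound of $1/2$ occurs, for another purpose, in Cattaneo, Jansson and Newey (2018).

We know of no earlier matching bounds for the error exponent with a growing number of predictors. For the least favourable design with $k\le N/2$, and under assumptions A1–A3 below, we obtain the following.

| Noise | Order of the best exponent | Both errors can tend to zero exactly when |
|---|---|---|
| i.i.d. | $N-2k$ | $N-2k\to\infty$ |
| independent, with varying laws | $(N-2k)^2/N$ | $(N-2k)/\sqrt N\to\infty$ |

Thus a predictor can cost two observations. Near $k=N/2$ it also matters whether the noise is identically distributed.

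The main obstacle to the upper bounds is that Cramér's condition allows an error of size $\sqrt N$ with probability $e^{-O(\sqrt N)}$. One such error can move all residuals by a constant. The lower bounds come from transporting the law of the residuals under one hypothesis to its law under the other.

Section 2 contains the upper bounds (Theorem 1) and the lower bounds (Theorem 2). Section 3 treats arbitrary $k$ (Theorem 3) and dependent errors (Theorem 4). The remaining proofs are in the Appendix.

## 2. Independent observations

### 2.1. Problem statement and description of the detection method

We observe $Y\in\mathbb R^N$ and test
$$
H_0:\ Y=X\beta+u\qquad\text{against}\qquad H_1:\ Y=X\beta+u+h\zeta ,
$$
where $\beta\in\mathbb R^k$ is unknown.

**A1. Design.** $X$ is a known $N\times k$ matrix of rank $k<N$ whose column space contains $\mathbf 1=(1,\dots,1)$.

**A2. Cramér condition.** The $u_i$ are independent, have unknown densities symmetric about zero, and satisfy $\mathbf Ee^{|u_i|}\le2$.

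**A3. Switches.** The $\zeta_i$ are i.i.d. Bernoulli$(\epsilon)$ and independent of $u$. The numbers $0<\epsilon<1/2$ and $0<|h|\le h_0(\epsilon)$ are fixed. The constant $h_0(\epsilon)\le1$ is defined in Section 2.3.

By rescaling, any $h$ is covered once the Cramér class is wide enough. Some bound on $h$ is necessary, since a very large shift is revealed by the variance alone.

Let $R^*(X)$ be the infimum, over randomized tests, of the maximal type 1 error plus the maximal type 2 error. The maxima are over $\beta$ and the noise laws in A2, and tests may depend on $X,\epsilon,h$. Let $R(X)\le R^*(X)$ be the same quantity when the $u_i$ are identically distributed. Positive constants $c,C$ depend only on $\epsilon,h$ and may change from line to line.

Let $M$ be the orthogonal projector onto the orthogonal complement $V$ of the columns of $X$. Put $v_i=Me_i$, where $e_i$ are the coordinate vectors, and
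$$
\tau_j=\sum_{a,b}M_{ab}^j=\Big\|\sum_iv_i^{\otimes j}\Big\|^2,\qquad \tau=\tau_3 .
$$
Then $\tau_1=0$ and $0\le\tau_j\le N$. The norm $\|\cdot\|$ is Euclidean.

The method has three steps.

1) Generate a vector $\Lambda$ of independent variables with density $e^{-|y|}/2$, and compute $z=M(Y+\Lambda)$. Thus $z=Mx$, where $x=u+\Lambda$ under $H_0$ and $x=u+h(\zeta-\epsilon\mathbf 1)+\Lambda$ under $H_1$.

2) For a small $\lambda\in(0,1]$, measure asymmetry by
$$
F(z)=\sum_{i=1}^N\sin\lambda z_i .
$$

3) Accept $H_0$ if $z\in A_0+MU_{t/4}$, where
$$
U_t=\{y+y':\ \|y\|<\sqrt t,\ \|y'\|_1\le t\}.
$$
Here $A_0\subset V$ is a set of typical null residuals, on which $F$ is small. The set $A_0$ and the number $t$ are specified in the Appendix.

We make no claim of computational efficiency for this test.

### 2.2. Main results

A *pairing* is an involution $i\mapsto i'$ of $\{1,\dots,N\}$, possibly with fixed points. It defines the orthogonal projector $(M_0y)_i=(y_i-y_{i'})/2$. The following lemma shows that, for $k\le N/2$, a design with small $\tau$ is close to a matched-pairs design.

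**Lemma 1.** Suppose A1 holds and $k\le N/2$. Then $\tau\ge\frac38(N-2k)$. Moreover, there are a pairing and numbers $w_i\in[0,1]$, with $w_i=1$ whenever $i'=i$, such that $D=M-M_0$ satisfies
$$
\|De_i\|^2\le w_i,\qquad \|v_i+v_{i'}\|^2\le4w_i,\qquad \sum_iw_i\le32\tau .
$$

**Theorem 1.** Suppose A1–A3 hold and $k\le N/2$. Then
$$
R(X)\le Ce^{-c\tau},\qquad R^*(X)\le Ce^{-c\tau^2/N}.
$$

Both statements are proved in the Appendix.

**Example.** Let the predictors be the indicators of groups of equal size $n\ge2$. Then $\tau=N(n-1)(n-2)/n^2$. The errors are exponentially small in $N$ for every $n\ge3$, while $\tau=0$ for $n=2$.

### 2.3. Asymptotic optimality

**Theorem 2.** Suppose A1–A3 hold.

1) For every design with $k\le N/2$, we have $R(X)\ge\frac12e^{-C\tau}$.

2) For all $1\le k<N/2$ there is a design with
$$
R(X)\ge\tfrac12e^{-C(N-2k)},\qquad R^*(X)\ge\tfrac12e^{-C(N-2k)^2/N}.
$$

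3) For all $N/2\le k<N$ there is a design with $R(X)=R^*(X)=1$.

**Proof.**

*A path of error laws.* Put $q=\epsilon/(1-\epsilon)<1$ and $c_n=(-1)^{n+1}q^n/n$. Since $\sum nc_n=\epsilon$, the characteristic function of $h(\zeta_1-\epsilon)$ is $e^{\rho+\mathrm i\omega}$, where
$$
\rho(t)=\sum_{n\ge1}c_n(\cos nht-1),\qquad \omega(t)=\sum_{n\ge1}c_n(\sin nht-nht).
$$

Fix $a_0>0$ with $qe^{a_0}<1$. For signed measures, the norm $\int e^{a_0|y|/|h|}|\nu|(dy)$ is submultiplicative under convolution. Let $s\in[0,1]$ and $|\vartheta|\le1$. Apart from its linear term, $\rho+\mathrm is\omega+\vartheta\omega'$ is the Fourier transform of a real signed measure whose norm is bounded in terms of $\epsilon$. On exponentiation, the linear term gives a translation by at most $|h|$. Hence $\exp(\rho+\mathrm is\omega+\vartheta\omega')$ is the transform of a real signed measure $\nu_{s,\vartheta}$ of mass one and norm at most some $C_\epsilon$.

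Let $\sigma=1/20$, $p^\circ(y)=e^{-|y|/\sigma}/(2\sigma)$ and $p_{s,\vartheta}=p^\circ*\nu_{s,\vartheta}$. For $|h|\le a_0\sigma$, convexity gives
$$
\Big|\frac{p_{s,\vartheta}}{p^\circ}-1\Big|\le\int(e^{|y|/\sigma}-1)\,|\nu_{s,\vartheta}|(dy)\le\frac{C_\epsilon|h|}{a_0\sigma}.
$$
Choose $h_0(\epsilon)\le\min(1,a_0\sigma)$ so that the right side is at most $1/2$. Then $p_{s,\vartheta}$ is a probability density between $p^\circ/2$ and $3p^\circ/2$. The same argument applies to the function $\tilde p_\vartheta$ with transform $\widehat{p^\circ}e^{\vartheta\omega'}$.

The densities $p_{0,\vartheta}$ and $\tilde p_\vartheta$ are symmetric. After convolution with $\mathcal N(0,2\sigma^2)$ they satisfy A2, since
$$
\tfrac32(1-\sigma)^{-1}\,\mathbf Ee^{\sqrt2\sigma|\mathcal N(0,1)|}<2 .
$$
Moreover, $p_{1,\vartheta}$ is the convolution of $\tilde p_\vartheta$ with the law of $h(\zeta_1-\epsilon)$.

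In this proof, let $x_i$ be independent with densities $p_{s,\vartheta_i}$, conditionally on possibly random parameters $\vartheta_i$. Let $G,G'$ be independent standard Gaussian vectors, and put $z_s=M(x+\sigma G)$. Since $M\mathbf 1=0$, for $s=0,1$ the law of $z_s+\sigma MG'$ is a mixture of laws of $MY$ under $H_s$. If all $\vartheta_i=0$, the noise is i.i.d. The characteristic function $\phi_s$ of $z_s$ satisfies
$$
\partial_s\phi_s(\xi)=\mathrm i\,\Omega(\xi)\phi_s(\xi),\qquad \Omega(\xi)=\sum_i\omega(\xi_i),\qquad \xi\in V .
$$

*A transport bound.* Say that a real random variable $b$ *represents* a function $m$ if
$$
m(\xi)\phi_s(\xi)=\mathbf E\,be^{\mathrm i\langle\xi,z_s\rangle}\qquad\text{for all }\xi\in V.
$$
Suppose that $\Omega(\xi)=\sum_l\langle f_l,\xi\rangle m_l(\xi)$ on $V$, with fixed vectors $f_l$. Suppose also that, for every $s$, the $m_l$ are represented by variables $b_l$ such that $b=M\sum_lb_lf_l$ satisfies $\mathbf E\|b\|^2\le B$. We claim that every test has
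$$
\text{sum of maximal errors}\ \ge\ \tfrac12\exp\big(-B/(2\sigma^2)\big), \tag{1}
$$
and that this sum is at least $1$ if $B=0$.

By Fourier inversion, the laws of $z_s$ solve the continuity equation with velocity $\mathbf E(b\mid z_s)$. For a weakly continuous solution with finite second moments, the Wasserstein distance $W_2$ between the endpoints is at most the time integral of the $L^2$ norm of the velocity (Ambrosio, Gigli and Savaré, 2005, Theorem 8.3.1). So $z_0$ and $z_1$ can be coupled with $\mathbf E\|z_0-z_1\|^2\le B$.

By convexity, the Kullback–Leibler divergence between the laws of $z_0+\sigma MG'$ and $z_1+\sigma MG'$ is at most $B/(2\sigma^2)$. Give $\beta$ a Gaussian prior whose variance tends to infinity. The total variation distance between the two laws of $Y$ then tends to that between the two laws of $MY$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ gives (1). If $B=0$, the two laws of $MY$ coincide.

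We shall use two rules of representation, applied conditionally on the $\vartheta_i$.

(a) Let $m$ be the Fourier transform of a real signed measure $\nu$ on the span of $e_i,e_j$. If $p$ is the joint density of $x$, then $b=(\nu*p)(x)/p(x)$ represents $m$. It depends only on $x_i,x_j$, has mean $m(0)$, and satisfies $|b|\le9\int e^{\|y\|_1/\sigma}|\nu|(dy)$.

(b) The form $\langle\mathsf T,\xi^{\otimes2l}\rangle$ is represented by $(-1)^l\sigma^{-2l}\langle\mathsf T,\mathrm{He}_{2l}(G)\rangle$, where $\mathrm{He}_{2l}$ is the Hermite tensor. Its second moment is at most $(2l)!\,\sigma^{-4l}\|\mathsf T\|^2$.

Since $x$ and $G$ are independent, a product of one function of each kind is represented by the product of the two variables.

*Proof of 1).* Take all $\vartheta_i=0$. Since $\omega$ is odd, for any pairing and any $\xi\in V$,
$$
\Omega(\xi)=\frac12\sum_i\langle v_i+v_{i'},\xi\rangle\int_0^1\omega'\big(a\xi_i-(1-a)\xi_{i'}\big)\,da .
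$$
By rule (a), the integrals are represented by variables bounded by $C$. They are centred because $\omega'(0)=0$, and variables from different pairs are independent. Thus (1) holds with
$$
B=C\sum_i\|v_i+v_{i'}\|^2=4C\operatorname{tr}\big(M(I-M_0)\big). \tag{2}
$$
Lemma 1 now proves 1).

*Proof of 3).* Form $n=\lfloor N/2\rfloor$ pairs. Take for $V$ any $(N-k)$-dimensional subspace of the range of $M_0$, and for the columns of $X$ a basis of $V^\perp$. Then A1 holds and $B=0$ in (2).

*Proof of 2).* Put $r=N-2k\ge1$. If $k=1$, then $\tau\le N\le3r$, and both bounds follow from 1).

Let $k\ge2$. Form $n=\lfloor N/2\rfloor$ pairs and put $L=N-k-n+1$, so that $L\le\min(n,2r)$. Divide the pairs as evenly as possible into $L$ groups. Group $g$ then contains $n_g\ge n/L$ observations.

Let $V$ consist of the vectors $\xi\perp\mathbf 1$ that vanish at the unpaired index, if there is one, and for which $\xi_i+\xi_{i'}$ is constant on each group. Its dimension is $n+L-1=N-k$. Also $\operatorname{tr}(M(I-M_0))=L-1$, so (2) gives the bound for $R$.

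For $R^*$, give all observations in group $g$ a common parameter $\vartheta_g$. Choose these parameters independently with density $\varpi(\vartheta)=\cos^2(\pi\vartheta/2)$ on $[-1,1]$, the usual prior in the van Trees inequality. Let $f_g$ be the indicator of group $g$, scaled to unit length. For $\xi\in V$ and every pair in that group,
$$
(\xi_i+\xi_{i'})/2=\bar\xi_g:=\langle f_g,\xi\rangle/\sqrt{n_g}.
$$
The trapezoidal rule with remainder, applied to $\omega'$ between $-\xi_{i'}$ and $\xi_i$, gives
$$
\omega(\xi_i)+\omega(\xi_{i'})=\bar\xi_g\big(\omega'(\xi_i)+\omega'(\xi_{i'})\big)+\bar\xi_g^{\,3}\,m_{ii'}(\xi),
$$
$$
m_{ii'}(\xi)=-\frac12\int_{-1}^1(1-a^2)\,\omega'''\Big(\frac{1+a}2\xi_i-\frac{1-a}2\xi_{i'}\Big)da .
$$
Consequently
$$
\Omega(\xi)=\sum_g\frac{\langle f_g,\xi\rangle}{\sqrt{n_g}}\Big[\sum_{i\in g}\omega'(\xi_i)+\langle f_g,\xi\rangle^2\,\frac1{n_g}\sum_{\{i,i'\}\subset g}m_{ii'}(\xi)\Big].
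$$

By rules (a) and (b), the second term in brackets is represented by a variable with second moment at most $C$. Multiplying the conditional characteristic function by the first term is the same as differentiating it in $\vartheta_g$. After integration by parts, that term is therefore represented by $-\varpi'(\vartheta_g)/\varpi(\vartheta_g)$. The second moment of this variable is $\pi^2$, whatever the size of the group.

The $f_g$ are orthonormal, so (1) holds with $B=C\sum_gn_g^{-1}\le Cr^2/N$. Theorem 2 is proved.

Theorems 1 and 2 show that, for i.i.d. noise, $\tau$ is the order of the best exponent for each design with $k\le N/2$. Together with Lemma 1, they also give the table in the Introduction.

**Corollary.** Under A1–A3, for $1\le k\le N/2$,
$$
\tfrac12e^{-C(N-2k)}\le\sup_XR(X)\le Ce^{-c(N-2k)},
$$
$$
\tfrac12e^{-C(N-2k)^2/N}\le\sup_XR^*(X)\le Ce^{-c(N-2k)^2/N}.
$$
For $N/2\le k<N$, both suprema equal $1$.

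## 3. Generalizations

### 3.1. Any number of predictors

Beyond $k=N/2$, some designs still permit exponentially small errors. The next theorem identifies them.

**Theorem 3.** Suppose A1–A3 hold for a sequence of designs $X_N$ with arbitrary ranks $k_N<N$. The following are equivalent.

(i) $\limsup N^{-1}\ln R(X_N)<0$.

(ii) $\limsup N^{-1}\ln R^*(X_N)<0$.

(iii) $\liminf N^{-1}\sum_{a,b}\sinh M_{ab}>0$.

The proof is in the Appendix.

**Example.** Consider a trigonometric trend with all Fourier frequencies $|\nu|\le K$, so that $k=2K+1$. Let $k/N\to\gamma\in(2/3,1)$. Here $N^{j-2}\tau_j$ counts the $j$-tuples from $\{K+1,\dots,N-K-1\}$ whose sum is divisible by $N$.

For $j=3$ and large $N$, all these sums lie strictly between $N$ and $2N$. Hence $\tau=0$, and the sum of the cubed residuals vanishes identically. For odd $j>1/(1-\gamma)$, however, the count has order $N^{j-1}$. So (iii) holds, and both errors can be made exponentially small although the sample skewness is always zero.

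### 3.2. Dependent observations

Keep the law of each pair $(u_i,\zeta_i)$ as in A2–A3, but allow dependence over $i$. For the sequence of regression errors, let $\psi(l)$ be the supremum of
$$
\Big|\frac{\mathbf P(A\cap B)}{\mathbf P(A)\mathbf P(B)}-1\Big|
$$
over all $n$, events $A$ determined by indices up to $n$, and events $B$ determined by indices from $n+l$ on. Stationarity is not assumed. In each part below, the errors of a test are also maximized over all sequences with the stated bound on $\psi(l)$.

**Theorem 4.** In this setting, suppose A1 holds and put $N'=\lceil N/l\rceil$.

1) If $\psi(l)=0$ and $k<N'$, the Corollary holds with $N'$ in place of $N$.

2) There is $\psi_0=\psi_0(\epsilon,h)>0$ such that, if $\psi(l)\le\psi_0$, then $R^*(X)\le Ce^{-cN/l}$ for every design with $k\le N/(4l)$.

**Proof.** Retain the $N'$ observations with indices $1,l+1,2l+1,\dots$. Their design contains the intercept and has rank at most $k$. By induction, their joint law is at most $(1+\psi(l))^{N'}$ times the product of its marginals. Brodsky and Darkhovsky use $\psi$-mixing in the same way. Applying the Corollary to this subsample gives the upper bounds in 1), and gives 2) when $\psi_0$ is small enough.

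For the lower bounds, take the designs of Theorem 2 with $N'$ rows. Repeat each row, together with its error, $l$ times, and keep the first $N$ observations. The experiment is unchanged, and $\psi(l)=0$. Theorem 4 is proved.

Thus each prescribed rate $\psi(l)\to0$ permits a positive ratio $k/N$ for all designs, but no positive ratio works for all rates.

## Conclusion

We have found how many predictors are compatible with exponentially reliable detection of intercept switches under A1–A3. For $k\le N/2$, the exponent is determined for every design when the noise is i.i.d., and for the least favourable design when its law may vary. For larger $k$, Theorem 3 decides whether an exponent of order $N$ is possible. Optimality is understood up to constant factors, and the dependence of those factors on $\epsilon$ and $h$ is not determined here.

## Appendix. Proofs of theorems

### Proof of Lemma 1

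Put $a_i=M_{ii}-\frac12$. Since $M^2=M$, we have $\sum_{j\ne i}M_{ij}^2=\frac14-a_i^2$. Hence $|M_{ij}|\le\frac12$ for $j\ne i$, and
$$
b_i:=\sum_{j\ne i}M_{ij}^2\big(M_{ij}+\tfrac12\big)\ge0 .
$$
Direct expansion gives $\sum_jM_{ij}^3=\frac34a_i+a_i^2(2+a_i)+b_i$. Since $\sum_i a_i=(N-2k)/2$,
$$
\tau\ge\tfrac38(N-2k)+\sum_i(a_i^2+b_i).
$$

Each row has at most one entry below $-3/8$. Let $i'$ be its position, or put $i'=i$ if there is none. This is a pairing, because $M$ is symmetric. Put $w_i=\frac12+M_{ii'}$ if $i'\ne i$, and $w_i=1$ otherwise. In the first case $\|De_i\|^2=w_i$, and in the second $\|De_i\|^2=M_{ii}\le1$.

Let $p_i=\frac12+\min_{j\ne i}M_{ij}\in[0,1]$. Then $w_i\le8p_i$. Also $b_i\ge(\frac14-a_i^2)p_i$, so $p_i\le4(a_i^2+b_i)$. This gives $\sum_i w_i\le32\tau$. Finally, $v_i+v_{i'}=2MDe_i$. Lemma 1 is proved.

### Proof of Theorem 1

Here $x$, $z=Mx$ and $F$ are as in Section 2.1. The $x_i$ are independent and centred. Under $H_0$, symmetry gives $\mathbf EF=0$.

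**Step 1. Reduction to separation of typical sets.** For the product $\nu$ of standard Laplace laws, Talagrand's (1991) inequality, in the form given by Maurey (1991), states that
$$
\nu(A+6\sqrt tB_2+9tB_1)\ge1-e^{-t}/\nu(A),
$$
where $B_p$ is the unit ball of $\ell_p$. This measure also satisfies the Poincaré inequality with constant $4$.

By A2–A3, the density of each $x_i$ lies between $(2e)^{-1}$ and $2e$ times the Laplace density. Its smaller tail at any point is therefore at most $(2e)^2$ times its density there. So the increasing map carrying the Laplace law to the law of $x_i$ is $(2e)^2$-Lipschitz. Consequently, for Borel $A$ and locally Lipschitz $f$,
$$
\mathbf P(x\notin A+U_t)\le\frac{e^{-ct}}{\mathbf P(x\in A)},\qquad \operatorname{Var}f(x)\le C\,\mathbf E\|\nabla f(x)\|^2. \tag{3}
$$

Suppose that for each admissible law we specify a set of *typical* $z\in V$ of probability at least $1/2$. Let $A_0$ and $A_1$ be the unions of these sets over $H_0$ and $H_1$. If $z-z'\notin MU_t$ for all $z\in A_1$ and $z'\in A_0$, then the open sets $A_0+MU_{t/4}$ and $A_1+MU_{t/4}$ are disjoint. By (3), both errors of the test are then at most $2e^{-ct}$.

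It is thus enough to derive a contradiction from $d=z-z'\in MU_t$. This inclusion implies
$$
|\langle\xi,d\rangle|\le\sqrt t\,\|\xi\|+t\|\xi\|_\infty\qquad(\xi\in V). \tag{4}
$$

We write $g(z)=\lambda M\cos(\lambda z)$, with the cosine taken coordinatewise. This is the gradient of $F$ on $V$. It is 1-Lipschitz, and $\|g\|\le\sqrt N$. *Truncation at level $T$* means the decomposition $x=x^{(1)}+x^{(2)}$, where $x_i^{(1)}$ is $x_i\mathbb I\{|x_i|\le T\}$ minus its mean.

**Step 2. The mean of $F$.** We show that for a suitable $\lambda=\lambda(\epsilon,h)$,
$$
|\mathbf EF|\ge c\tau\quad\text{under }H_1, \tag{5}
$$
whether or not the noise is identically distributed.

Let $\kappa=\epsilon(1-\epsilon)(1-2\epsilon)h^3$, the third moment of each $x_i$. Put $f(y)=\sin\lambda y-\lambda y+\lambda^3y^3/6$ and $\Phi(v)=\mathbf Ef(\langle v,x\rangle)$. Then
$$
\mathbf EF=-\kappa\lambda^3\tau/6+\sum_i\Phi(v_i).
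$$
On the unit ball, the gradient and Hessian of $\Phi$ have norm at most $C\lambda^5$. Expand $\Phi(v_i)$ about $M_0e_i$, using the pairing of Lemma 1. The constant terms cancel because $\Phi$ is odd. The second-order remainders total $O(\lambda^5\tau)$.

If $i'=i$, the linear term is zero. Otherwise put $y=(x_i-x_{i'})/2$, which is symmetric. The gradients at $M_0e_i$ and $M_0e_{i'}$ both equal $\mathbf Ef'(y)x$. By independence, this vector is supported on $\{i,i'\}$. Its two entries are equal, since $\mathbf Ef'(y)y=0$. It is therefore $\alpha_i(e_i+e_{i'})$ with $|\alpha_i|\le C\lambda^5$, and the two linear terms sum to $\alpha_i\|v_i+v_{i'}\|^2$.

Hence $\mathbf EF=-\kappa\lambda^3\tau/6+O(\lambda^5\tau)$, which proves (5).

**Step 3. A bound for all designs.** We prove the following for any $k<N$ and any $\lambda\in(0,1]$:
$$
\text{if }|\mathbf EF|\ge\Delta\text{ for every law in }H_1,\text{ then }R^*(X)\le Ce^{-c\Delta^2/N}. \tag{6}
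$$
Together with (5), this gives the second bound of Theorem 1.

Put $t=\gamma^2\Delta^2/N\le N$, with a small constant $\gamma$. We may assume $t\ge1$. Let $P_S$ be the projector onto the span of $\{v_i:i\in S\}$, and put $\Gamma(z)=\max_{|S|\le4t}\|P_Sz\|$.

Truncate at $T=2\ln(eN/t)$, so that $\mathbf E\|x^{(2)}\|^2\le Ct$. The unit spheres of these spans have $1/2$-nets of total size at most $\exp(Ct\ln(eN/t))$. Hoeffding's inequality for $x^{(1)}$ therefore gives
$$
\mathbf E\Gamma^2\le Ct\ln^3(eN/t)\le C\sqrt{Nt}.
$$

Let $\Pi_K$ be the nearest-point map from $V$ onto $V\cap[-K,K]^N$. (It gives the clipped residuals of Huber's regression.) The map $I-\Pi_K$ is 1-Lipschitz, and $\|\Pi_K\xi\|^2\le\langle\Pi_K\xi,\xi\rangle$. Moreover, $\xi-\Pi_K\xi$ lies in the span of the $v_i$ corresponding to active constraints. There are at most $\|\Pi_K\xi\|^2/K^2$ of these.

Take $K=\sqrt{N/t}$ and put $W(z)=g(z)-\Pi_Kg(z)$. This map is 1-Lipschitz, and each of its values lies in a span of at most $t$ of the $v_i$. Its derivative thus has rank at most $t$ almost everywhere. If $\tilde z$ is an independent copy of $z$, then (3) gives $\mathbf E\|W(z)-W(\tilde z)\|^2\le Ct$. It follows that
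$$
\mathbf E|\langle W(z),z\rangle|\le\mathbf E|\langle W(\tilde z),z\rangle|+\mathbf E\big[\|W(z)-W(\tilde z)\|\,\Gamma(z)\big]\le C\sqrt{Nt}.
$$
Also $\operatorname{Var}F\le CN$. For a large constant $C_1$, we may therefore call $z$ typical if
$$
|F(z)-\mathbf EF|+\Gamma(z)^2+|\langle W(z),z\rangle|\le C_1\sqrt{Nt}.
$$

Suppose $z\in A_1$, $z'\in A_0$ and $d=z-z'\in MU_t$. By (4), $\xi=\Pi_1d$ satisfies $\|\xi\|^2\le\sqrt t\|\xi\|+t$, so $\|\xi\|\le2\sqrt t$. Hence $d-\xi$ lies in a span of at most $4t$ of the $v_i$, and
$$
\|d\|\le\|\xi\|+\Gamma(z)+\Gamma(z')\le C(Nt)^{1/4}.
$$
Now write
$$
\langle g(z),d\rangle=\langle\Pi_Kg(z),d\rangle+\langle W(z),z\rangle-\langle W(z'),z'\rangle-\langle W(z)-W(z'),z'\rangle .
$$
In absolute value, the first term is at most $2\sqrt{Nt}$ by (4), and the last is at most $\|d\|\Gamma(z')$. The middle terms are bounded by typicality. Since $|F(z)-F(z')|\le|\langle g(z),d\rangle|+\|d\|^2$, we obtain $\Delta\le C\sqrt{Nt}=C\gamma\Delta$. This is false for small $\gamma$, and (6) follows.

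**Step 4. A finer bound on $d$.** It remains to treat i.i.d. noise, where $\tau$ may be much smaller than $N$. Define
$$
\Xi=\{\xi\in\mathbb R^N:\|\xi\|_\infty\le1,\ \|\xi\|^2\le\tau\},\qquad \|d\|_*=\sup_{\xi\in\Xi}\langle\xi,d\rangle .
$$
We claim that for each $\eta>0$ there are $\gamma,\tau_0>0$ with the following property. If $\tau\ge\tau_0$, there is a set $\mathcal A\subset V$, of probability at least $3/4$ under every admissible law, such that
$$
z,z'\in\mathcal A,\quad z-z'\in MU_{\gamma\tau}\quad\Longrightarrow\quad\|z-z'\|_*\le\eta\tau. \tag{7}
$$

We use the Gaussian volume argument from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991). Let $Q\ge2$ and $\tau\ge Q^2$. Take a maximal set $\mathcal Z\subset\Xi$ whose distinct points satisfy $\|D(\xi-\xi')\|_\infty>2Q^2$. Put $\mathcal W=\{y:\|Dy\|_\infty\le Q\}$. The translates $\xi/Q+\mathcal W$, $\xi\in\mathcal Z$, are disjoint.

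By Šidák's (1967) inequality, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. With Chebyshev's inequality, this shows that $\mathcal W$ has measure at least
$$
\prod_i(1-w_i/Q^2)\ge e^{-64\tau/Q^2}.
$$
Translating a symmetric set by $y$ multiplies its Gaussian measure by at least $e^{-\|y\|^2/2}$. Therefore $\ln|\mathcal Z|\le65\tau/Q^2$.

Truncate at $T=\sqrt Q$ and write
$$
\langle\xi,z\rangle=\langle M_0\xi,x\rangle+\langle D\xi,x^{(1)}\rangle+\langle\xi,Dx^{(2)}\rangle .
$$
For $\xi\in\Xi$ we have $M_0\xi\in\Xi$ and $\|D\xi\|\le2\sqrt\tau$. Also $\mathbf E\|Dx^{(2)}\|^2\le C\tau/T^2$. Apply Bernstein's inequality to the first term, Hoeffding's to the second, and Cauchy–Schwarz to the third. This gives
$$
\mathbf E\max_{\xi\in\mathcal Z}|\langle\xi,z\rangle|\le C\tau\Big(\frac1Q+\frac TQ+\frac1T\Big)\le\frac{C_2\tau}{\sqrt Q}.
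$$
Let $\mathcal A$ be the set where this maximum is at most $4C_2\tau/\sqrt Q$.

By maximality, every $\xi\in\Xi$ has some $\xi'\in\mathcal Z$ with $\|D(\xi-\xi')\|_\infty\le2Q^2$. Then $\|M(\xi-\xi')\|_\infty\le2+2Q^2$. Applying (4) to $M(\xi-\xi')$ yields
$$
\|z-z'\|_*\le\big(8C_2Q^{-1/2}+2\sqrt\gamma+(2+2Q^2)\gamma\big)\tau .
$$
Choosing first $Q$ and then $\gamma$ proves (7).

**Step 5. Completion for i.i.d. noise.** Fix $\lambda$ as in (5), and put
$$
\mu_i=\mathbf E\cos\lambda z_i-\mathbf E\cos\big(\lambda(x_1-x_2)/2\big).
$$
Lemma 1 gives $|\mu_i|\le C\sqrt{w_i}$. This is the only place where the $x_i$ must be identically distributed. Since $M\mathbf 1=0$, we have $\mathbf Eg=\lambda M\mu$, with $\mu\in C\,\Xi$.

Write $g=\lambda M_0\cos\lambda z+\lambda D\cos\lambda z$. The $i$-th coordinate of the first term is at most $\min(1,|z_i+z_{i'}|)$ in absolute value. The $i$-th coordinate of the second is a $\sqrt{w_i}$-Lipschitz function of $x$; let $\theta_i$ be its centred version. Applying (3) to $\theta_i$ and to $\theta_i^2$, we obtain
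$$
\mathbf E\theta_i^4\le Cw_i^2,\qquad \mathbf E\|g-\mathbf Eg\|^2\le C\tau,\qquad \operatorname{Var}F\le C\,\mathbf E\|g\|^2\le C\tau .
$$
For a large constant $C_3$, we may call $z$ typical if $z\in\mathcal A$ and
$$
(F-\mathbf EF)^2+\|g-\mathbf Eg\|^2+\sum_{w_i>0}\frac{\theta_i^4}{w_i}+\sum_iw_iz_i^2\le C_3\tau .
$$

Suppose $z\in A_1$, $z'\in A_0$ and $d=z-z'\in MU_{\gamma\tau}$, with $\eta<1$ in (7). Let $K\ge1$, and clip the coordinates of $g(z)-\mathbf Eg$ at $\pm(K+2)$. The clipped vector lies in $CK\,\Xi$. The part removed from coordinate $i$ is at most $(|\theta_i|-K)_+\le\theta_i^2/K$ in absolute value. Therefore
$$
|\langle g(z),d\rangle|\le CK\|d\|_*+\frac1K\sum_{w_i>0}\Big(\frac{\theta_i^4}{w_i}+w_id_i^2\Big)\le C\Big(K\eta+\frac1K\Big)\tau .
$$

Next let $\xi$ be $d$ clipped at $\pm1$. If $\|\xi\|^2>\tau$, then $\sqrt\tau\,\xi/\|\xi\|\in\Xi$ would give $\|d\|_*>\tau$. So $\xi\in\Xi$, and
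$$
|F(z)-F(z')-\langle g(z),d\rangle|\le2\sum_i\min(d_i^2,|d_i|)=2\langle\xi,d\rangle\le2\eta\tau .
$$
Combining these bounds with (5), we get
$$
c\tau\le C\sqrt\tau+C(K\eta+1/K)\tau .
$$
This fails if we take $K$ large, then $\eta$ small, and then $\tau_0$ large. Step 1 with $t=\gamma\tau$ gives $R(X)\le Ce^{-c\tau}$ for $\tau\ge\tau_0$. Smaller $\tau$ is covered by increasing $C$. Theorem 1 is proved.

### Proof of Theorem 3

Clearly (ii) implies (i). Note that $\sum_{a,b}\sinh M_{ab}=\sum_{j\text{ odd}}\tau_j/j!$, a sum of nonnegative terms.

**(i) implies (iii).** Suppose (iii) fails. Then, along a subsequence, $\tau_j=o(N)$ for every odd $j$. We use the construction of Section 2.3 with all $\vartheta_i=0$.

The function $\omega(t)/t=\int_0^1\omega'(at)\,da$ is the transform of a symmetric signed measure $\nu$ with $\int e^{|y|/\sigma}|\nu|(dy)<\infty$. Given $\delta>0$, choose $T$ so that the part of this integral over $|y|>T$ is at most $\delta$. The restriction of $\nu$ to $[-T,T]$ has transform $\sum_l\alpha_lt^{2l}$, with $|\alpha_l|\le CT^{2l}/(2l)!$. Choose $J$ such that
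$$
\sum_{l>J}|\alpha_l|\sqrt{(2l)!}\,\sigma^{-2l}\le\delta .
$$
Then, on $V$,
$$
\Omega(\xi)=\sum_{l\le J}\alpha_l\Big\langle\sum_iv_i^{\otimes(2l+1)},\,\xi^{\otimes(2l+1)}\Big\rangle+\sum_i\xi_i\,m(\xi_i).
$$
By rules (a) and (b), each $m(\xi_i)$ is represented by a variable with second moment at most $C\delta^2$. In each tensor, fix the first index and apply rule (b) to the remaining ones. We obtain (1) with
$$
B\le C_\delta\sum_{l\le J}\tau_{2l+1}+C\delta^2N .
$$
Since $\delta$ is arbitrary, $\ln R(X_N)=o(N)$ along the subsequence, and (i) fails.

**(iii) implies (ii).** It suffices to show that every subsequence has a further subsequence along which $R^*$ is exponentially small. We may thus assume that $\tau_j/N\to t_j$ for all $j$. By (iii), $t_j>0$ for some odd $j\ge3$.

Put $r_{j,i}=\sum_aM_{ia}^j$. For $j\ge3$, the matrix $(M_{ab}^j)$ is positive semidefinite and its absolute row sums are at most one. Hence
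$$
\sum_ir_{j,i}^2\le\tau_j. \tag{8}
$$

Write $\omega(t)=\sum_j\omega_jt^j$ near zero, and let $\mathcal J=\{j:\omega_j\ne0\}$. This set consists of odd integers $j\ge3$. It is infinite, because $\omega'$ is analytic, bounded and not constant. We claim that $t_j>0$ for some $j\in\mathcal J$.

List the positive entries of a row of $M$ in decreasing order, do the same for the moduli of its negative entries, and pad both lists with zeros. This gives a pair $(a^+,a^-)$ of nonincreasing sequences whose squares sum to at most one. Such pairs form a compact space in the product topology. On this space the functions
$$
r_j=\sum_n\big((a_n^+)^j-(a_n^-)^j\big),\qquad j\ge3\text{ odd},
$$
are continuous. Pass to a subsequence along which the empirical law of the rows converges to a law $\mathcal L$.

Suppose $t_j=0$ for all $j\in\mathcal J$. By (8), $\mathcal L$-almost surely $r_j=0$ for all $j\in\mathcal J$. This forces $a^+=a^-$, since otherwise the first index at which they differ dominates $r_j$ for large $j$. Then $t_j=\int r_j\,d\mathcal L=0$ for every odd $j\ge3$, a contradiction.

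Let $j$ be the least element of $\mathcal J$ with $t_j>0$. Under $H_1$, for small $\lambda$ and uniformly over the noise laws,
$$
\mathbf E\sin\lambda z_i=\big(1+O(\lambda^2)\big)\sin\Big(\sum_{l\in\mathcal J}\omega_l\lambda^lr_{l,i}\Big).
$$
By (8), $\sum_i|r_{l,i}|=o(N)$ for $l\in\mathcal J$ with $l<j$. Therefore
$$
\mathbf EF/N=\omega_jt_j\lambda^j+O(\lambda^{j+2})+o(1),
$$
where the implied constant may depend on $j$. Fix a small $\lambda$. Then $|\mathbf EF|$ is at least a positive multiple of $N$ for large $N$, and (6) gives the required bound. Theorem 3 is proved.
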